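\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{times}
\usepackage{bm}

\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\tbt}{\widetilde{\bm{\theta}}}

\newtheorem{lemma}{Lemma}
\newtheorem{Teo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{ex}{Example}

\title{Gradient statistic: exponentially accurate asymptotics and Bartlett-type corrections of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vargas, Ferrari and Lemonte expanded the null distribution function of the gradient statistic, with nuisance parameters present, up to an error $o(n^{-1})$. For analytic models with a continuous component we reduce the error to $O(\e^{-cn})$. We prove that the expansion with $N$ terms has remainder at most $C^NN!/n^N$ in total variation, with one constant for all $N$ and $n$. No finite-dimensional sufficient statistic is needed. We also construct Bartlett-type corrections, with the nuisance parameters estimated, whose error is at most $C^N(N!)^3/n^N$, and hence $O\{\exp(-cn^{1/3})\}$ for a suitable $N$. Neither power of $N!$ can be lowered. Two terms in the earlier formula for the coefficient of $n^{-1}$ are corrected.\\

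\noindent {\it Key-words:} Asymptotic expansion; Bartlett-type correction; Exponentially small error; Gradient statistic; Nuisance parameter.
\end{abstract}

\section{Introduction}

Large-sample tests of a parametric hypothesis are usually based on the likelihood ratio, Wald or score statistic. \cite{Terrell} added a fourth choice, the gradient statistic, which requires no information matrix. All four are referred to a chi-square distribution. We ask how closely the true null distribution of the gradient statistic can be recovered by correcting this approximation.

Suppose that $x_1,\ldots,x_n$ are independent, each with positive density $f(\cdot;\bt)$ relative to a measure $\nu$, where $\bt$ lies in an open set $\Theta\subset\mathbb R^p$. Put $\ell(\bt)=n^{-1}\sum_i\log f(x_i;\bt)$ and $\bm U=\partial\ell/\partial\bt$. Split $\bt$ into a $q$-dimensional parameter of interest $\bt_1$ and a nuisance parameter $\bt_2$, and split vectors and matrices accordingly. If $\hbt$ and $\tbt$ maximise the likelihood over $\Theta$ and under $\mathcal H_0:\bt_1=\bt_{10}$, respectively, the gradient statistic is
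\[
S=n\,\bm U(\tbt)^\top(\hbt-\tbt).
\]

\cite{VFL} used the shrinkage argument of \cite{GM} to expand $\Pr(S\le x)$ under $\mathcal H_0$ with error $o(n^{-1})$. Through the formula of \cite{CF} they obtained a corrected statistic with the same error. More is known for general classes of statistics. Building on \cite{BG}, \cite{CG} proved that smooth functions of sample means with a chi-square limit have expansions in powers of $n^{-1}$ of any fixed length. \cite{BH} showed that the Bartlett-corrected likelihood ratio has error $O(n^{-2})$. \cite{K96} gave higher-order Bartlett-type adjustments, and \cite{K12} studied corrections for a broad class of tests of composite hypotheses. \cite{UAF} obtained non-asymptotic bounds for Cornish--Fisher expansions of low order. Iterating the bootstrap also yields higher powers of $n^{-1}$ \citep{HM}.

In all these results the order is fixed as $n\to\infty$, so the error is a power of $n$. Here we control the remainder as a function of the order as well. The order may then grow in proportion to $n$, and the error becomes exponentially small. We know of no earlier bound of this kind for a likelihood-based test statistic in general models. The price is that the model must be analytic, and we show that infinite differentiability would not suffice. We then allow the order of a Bartlett-type correction to grow, with its coefficients evaluated at $\tbt$. The idea of compensating for estimated nuisance parameters order by order goes back to \cite{Welch}. What is new is the error bound, which is uniform in the order.

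Section~\ref{main} states the results. Sections~\ref{one} and~\ref{two} give examples with one parameter and with orthogonal parameters, and Section~\ref{disc} discusses limitations. The proofs are in three appendices.

\section{The main result}\label{main}

We write $\Pr_{\bt}$ for probability when $\bt$ is the true parameter and the value tested is $\bt_{10}=\bt_1$. The $\chi^2_z$ distribution function and density are $G_z$ and $g_z$. The following conditions are assumed at each $\bt^0\in\Theta$, with $l(x;\bt)=\log\{f(x;\bt)/f(x;\bt^0)\}$.
\begin{description}
\item[(C1)] For some $\rho>0$, each $l(x;\cdot)$ extends holomorphically to the complex polydisc with centre $\bt^0$ and radius $\rho$. There $|l(x;\cdot)|\le V(x)$, where $E_{\bt^0}\e^{cV}<\infty$ for some $c>0$.
\item[(C2)] There are a connected open Euclidean set $O$ and a measurable map $\iota$ from $O$ to the sample space such that the law of $x_1$ under $\bt^0$ is bounded below by a positive multiple of the image of Lebesgue measure under $\iota$. The function $l(\iota(s);\bt)$ is jointly real analytic near $O\times\{\bt^0\}$. No non-trivial linear combination of the components of $\partial l(\iota(s);\bt^0)/\partial\bt$ is constant on $O$.
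\item[(C3)] For each $\varepsilon>0$ there are $C,c>0$ such that, for all $\bt$ near $\bt^0$, with probability at least $1-C\e^{-cn}$ both $\hbt$ and $\tbt$ exist and lie within $\varepsilon$ of $\bt^0$.
\end{description}
Usually $O$ is a small open part of the sample space and $\iota$ is the identity. Conditions (C1) and (C2) hold for the normal, gamma, inverse normal, Birnbaum--Saunders and Student $t$ families, among others. By the proof of Lemma~\ref{rep}, (C3) is automatic if any root of the unrestricted or restricted likelihood equations is the corresponding estimator.

Let $D_j=\partial/\partial\theta_j$, $\kappa_{jr}=E(D_jD_r\ell)$, $\kappa_{jrs}=E(D_jD_rD_s\ell)$, and so on. With $\bm K=-((\kappa_{jr}))$, put
\[
\bm A=((a^{jr}))=\begin{bmatrix}\bm0&\bm0\\ \bm0&\bm K_{22}^{-1}\end{bmatrix},
\qquad \bm M=((m^{jr}))=\bm K^{-1}-\bm A .
\]
Repeated indices on these arrays are summed from $1$ to $p$.

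\begin{Teo}\label{T1}
Assume {\rm (C1)--(C3)}. There are real analytic functions $R_{ki}(\bt)$, $k\ge1$, $0\le i\le3k$, with $\sum_iR_{ki}=0$, such that the expansion
\begin{equation}\label{cdf}
{\Pr}_{\bt}(S\le x)=G_q(x)+\sum_{k=1}^{N-1}\frac{Q_k(x)}{n^k}+\Delta_N(x),
\qquad Q_k=\sum_{i=0}^{3k}R_{ki}G_{q+2i},
\end{equation}
has the following properties.

{\rm (a)} For each compact $\Theta_0\subset\Theta$ there is $C$ such that
\[
\sup_x|\Delta_N(x)|\le\frac{C^NN!}{n^N}\qquad\text{for all } n\ge1,\ N\ge1,\ \bt\in\Theta_0 .
\]
The same bound holds for the total variation of $\Delta_N$. For $N=\lfloor n/C\rfloor$ the error is therefore $O(\e^{-cn})$ for some $c>0$, uniformly on $\Theta_0$.

{\rm (b)} Identically in $d$, $24\sum_iR_{1i}(1+d)^i=A_1d+A_2d^2+A_3d^3$, where
\begin{align*}
A_1&=A_0+12D_jD_rm^{jr}-12D_u\{\kappa_{jrs}(m^{jr}a^{su}+m^{ju}a^{rs})\}+6\kappa_{jrsu}m^{jr}a^{su}\\
&\quad+6\kappa_{jrs}\kappa_{uvw}m^{jr}a^{su}a^{vw}
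+3\kappa_{jsu}\kappa_{rvw}m^{jr}(a^{su}a^{vw}+2a^{sv}a^{uw}),\\
A_2&=-A_0-3A_3-3\kappa_{jrsu}m^{jr}m^{su}
-3\kappa_{jrv}\kappa_{suw}a^{vw}(m^{jr}m^{su}+2m^{js}m^{ru}),\\
A_3&=\tfrac1{12}\kappa_{jrs}\kappa_{uvw}(9m^{jr}m^{su}m^{vw}+6m^{ju}m^{rv}m^{sw}),
\end{align*}
and $A_0=3\kappa_{jrs}\kappa_{uvw}m^{jr}m^{su}a^{vw}-6D_u(\kappa_{jrs}m^{jr}m^{su})$.

{\rm (c)} If $A_3(\bt)\ne0$, there is $c>0$ such that $\sup_x|Q_N(x)|\ge c^NN!$ for all $N\ge1$.
\end{Teo}
\begin{proof}
See Appendix 1 for (a) and (c), and Appendix 3 for (b).
\end{proof}

Part (c) shows that (a) is sharp up to the value of $C$. Since $n^N\Delta_N\to Q_N$, the factorial is needed. Moreover, $\sup_x|\Delta_N-\Delta_{N+1}|\ge(c/n)^NN!\ge\e^{-n/c}$, so no two consecutive truncations can both be more than exponentially accurate.

The case $N=2$ is the expansion of \cite{VFL}, with error $O(n^{-2})$ and with two coefficients changed. Their formulas (arXiv version, Theorem~1 and Appendix~1) have $3a^{su}a^{vw}$ and $3m^{jr}m^{su}$ in place of the final parentheses in $A_1$ and $A_2$. This makes no difference for a simple hypothesis or for $p=2$, which covers all their examples. Section~\ref{two} shows that the change is necessary in general.

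An exponentially small absolute error gives relative accuracy far into the tail.

\begin{col}\label{C1}
For each $\bt$ there are $c,c'>0$ such that, with $N=\lfloor n/C\rfloor$ as in Theorem~\ref{T1},
\[
\sup_{0\le x\le c'n}\left|\frac{1-G_q(x)-\sum_{k<N}n^{-k}Q_k(x)}{\Pr_{\bt}(S>x)}-1\right|=O(\e^{-cn}).
\]
\end{col}

If the $R_{ki}$ are free of $\bt_2$, as for a simple hypothesis, \eqref{cdf} can be used as it stands. Otherwise $\bt_2$ must be estimated, and this has an effect on every order after the first. The next theorem accounts for that effect.

\begin{Teo}\label{T2}
Assume {\rm (C1)--(C3)}. There are polynomials $b_k(s;\bt)$ in $s$, of degree at most $3k$, vanishing at $s=0$ and analytic in $\bt$, such that
\[
S_N^*=S+\sum_{k=1}^{N-1}n^{-k}\,b_k(S;\tbt)
\]
has the following property. For each compact $\Theta_0\subset\Theta$ there is $C$ such that
\begin{equation}\label{bart}
\sup_x\bigl|{\Pr}_{\bt}(S_N^*\le x)-G_q(x)\bigr|\le\frac{C^N(N!)^3}{n^N}
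\qquad\text{for all } n\ge1,\ N\ge1,\ \bt\in\Theta_0 .
\end{equation}
For $N=\lfloor\tau n^{1/3}\rfloor$ with $\tau>0$ small, the error is $O\{\exp(-cn^{1/3})\}$. If $A_3(\bt)\neq0$, there is $c>0$ such that, for infinitely many $N$,
\[
\liminf_{n\to\infty}\,n^N\sup_x\bigl|{\Pr}_{\bt}(S_N^*\le x)-G_q(x)\bigr|\ge c^N(N!)^3 .
\]
\end{Teo}
\begin{proof}
See Appendix 2, which also gives a recursion for the $b_k$.
\end{proof}

The first polynomial is $b_1=Q_1/g_q$, so $S_2^*$ is the correction of \cite{CF}. The critical value can be modified instead of the statistic.

\begin{col}\label{C2}
Let $x+\sum_kn^{-k}z_k(x;\bt)$ be the formal inverse of $s\mapsto s+\sum_kn^{-k}b_k(s;\bt)$, and let $G_q(x_{1-\alpha})=1-\alpha$ with $0<\alpha<1$. For $N=\lfloor\tau n^{1/3}\rfloor$ with $\tau>0$ small, uniformly on $\Theta_0$,
\[
{\Pr}_{\bt}\Bigl\{S>x_{1-\alpha}+\sum_{k<N}n^{-k}z_k(x_{1-\alpha};\tbt)\Bigr\}=\alpha+O\{\exp(-cn^{1/3})\}.
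\]
\end{col}

\section{The one-parameter case}\label{one}

\begin{ex}(Exponential distribution)\end{ex}
For testing that the mean equals $\phi_0$ we have $S=W^2$, where $W=\sqrt n(\bar x/\phi_0-1)$. With $h=n^{-1/2}$,
\[
E\e^{uW}=\e^{u^2/2}\exp\Bigl(\sum_{a\ge3}h^{a-2}u^a/a\Bigr).
\]
Hence $\sum_iR_{ki}(1+d)^i$ is the coefficient of $h^{2k}$ in the second factor, with $u^{2j}$ replaced by $1\cdot3\cdots(2j-1)\,d^j$. For $k=1$ and $k=2$ this gives
\[
\tfrac34d^2+\tfrac56d^3,\qquad
\tfrac52d^3+\tfrac{329}{32}d^4+\tfrac{105}8d^5+\tfrac{385}{72}d^6 .
\]
The first yields $(A_1,A_2,A_3)=(0,18,20)$. The second contributes $120/n^2$ to the third moment of $S$, which is exactly the discrepancy noted by \cite{VFL} between the true moment and their approximation.

\begin{ex}(A smooth model that is not analytic)\end{ex}
Let $x_i\sim N(\mu,1)$, parametrised by $\phi=\mu+\omega(\mu)$. Here $\omega$ is odd, non-decreasing and infinitely differentiable, and $\omega(\mu)=\exp(-\log^2\mu)$ for small $\mu>0$. For testing $\phi=0$,
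\[
S=Z^2+\sqrt n\,Z\,\omega(Z/\sqrt n),\qquad Z=\sqrt n\,\bar x\sim N(0,1).
\]
Since $\omega$ is flat at zero, $\Pr(S\le x)-G_1(x)$ is smaller than every power of $n^{-1}$, so every $Q_k$ would have to vanish. But $S\ge Z^2$ always, and $S\ge Z^2+\omega(n^{-1/2})$ when $|Z|\ge1$. Thus
\[
G_1(4)-\Pr(S\le4)\ge c\exp\{-(\log n)^2/4\}
\]
for large $n$, and Theorem~\ref{T1}(a) fails. Some continuity condition such as (C2) is also needed, since for Bernoulli data $S$ has atoms of order $n^{-1/2}$.

\section{Models with orthogonal parameters}\label{two}

We check Theorem~\ref{T1}(b) against exact distributions. Let $x_i\sim N_s(\bm\mu,\beta\bm I)$, so that $\bm\mu$ and $\beta$ are orthogonal. For indices $j,r$ referring to $\bm\mu$, we have $\kappa_{jr}=-\delta_{jr}/\beta$, $\kappa_{jr\beta}=\delta_{jr}/\beta^2$ and $\kappa_{jr\beta\beta}=-2\delta_{jr}/\beta^3$. Also $\kappa_{\beta\beta}=-s/(2\beta^2)$ and $\kappa_{\beta\beta\beta}=2s/\beta^3$.

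\begin{ex}(Testing the mean vector)\end{ex}
For $\mathcal H_0:\bm\mu=\bm0$ we have $q=s$, and $S/(nq)$ has the beta distribution with parameters $q/2$ and $(n-1)q/2$. The density of $S$ is therefore proportional to
\[
g_q(x)\Bigl\{1+\frac{2(q+2)x-x^2}{4qn}+O(n^{-2})\Bigr\}.
\]
As $x^2g_q(x)=q(q+2)g_{q+4}(x)$, this forces $A_3=0$ and $A_2=-6(q+2)$, in agreement with Theorem~\ref{T1}(b). The earlier formula gives $A_2=-18q$, which is correct only for $q=1$.

\begin{ex}(Testing the variance)\end{ex}
For $\mathcal H_0:\beta=1$ we have $S=ns(\widehat\beta-1)^2/2$ with $ns\widehat\beta\sim\chi^2_{(n-1)s}$. Thus $E(S)=1+(s-2)/(2n)$. This equals $1+A_1/(12n)$ with the value $A_1=6s-12$ from Theorem~\ref{T1}(b). With $3a^{su}a^{vw}$ in the final parenthesis one gets $18s-24$ instead.

\section{Discussion}\label{disc}

Correcting the distribution function and correcting the statistic agree to order $n^{-1}$, but they behave differently at high orders. The remainders grow like $N!$ for the first and like $(N!)^3$ for the second. Estimating the nuisance parameters does not raise the exponent $3$, because the lower bound in Theorem~\ref{T2} already holds for simple hypotheses.

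Our conditions are stronger than those needed at a fixed order. We have not evaluated the constants, so the results do not prescribe $N$ for a given small sample. We also leave open whether a non-polynomial correction can attain error $O(\e^{-cn})$ when the nuisance parameters are estimated.

\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{T1}(a) and (c)}

By compactness it suffices to treat $\bt$ in a small neighbourhood of a fixed $\bt^0$. Positive constants $C,c$ may change from line to line. They never depend on $n$, on $\bt$, or on an order of expansion. We put $h=n^{-1/2}$ and $0^0=1$, and $\phi_p$ is the standard normal density on $\mathbb R^p$.

By (C2), $\bm K(\bt^0)$ is positive definite. Also by (C2), we can choose points $s_1,\ldots,s_p\in O$ and coordinate derivatives $\partial_1,\ldots,\partial_p$ in $s$ such that the vectors $\partial_a\nabla_{\bt}l(\iota(s_a);\bt^0)$ form a basis of $\mathbb R^p$.

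Let $\mathcal B$ be the separable Banach space of functions that are continuous on the closed polydisc of radius $\rho/2$ about $\bt^0$ and holomorphic inside, with the supremum norm. An element is called real if it is real at real points. After reducing $\rho$, the map $s\mapsto l(\iota(s);\cdot)\in\mathcal B$ is holomorphic near each $s_a$.

Schwarz's lemma gives $|f(x;\bt)|\le f(x;\bt^0)\exp\{V(x)|\bt-\bt^0|/\rho\}$. So for complex $\bt$ near $\bt^0$, the element $\Lambda_{\bt}=\int l(x;\cdot)f(x;\bt)\,\dd\nu$ of $\mathcal B$ is holomorphic in $\bt$, and $Y=l(x;\cdot)-\Lambda_{\bt}$ satisfies
\begin{equation}\label{expmom}
\int\e^{c\|Y\|}\,|f(x;\bt)|\,\dd\nu\le C .
\end{equation}
Up to an additive constant, $\ell=\Lambda_{\bt}+\bar Y$, where $\bar Y$ is the mean of the independent centred elements $Y_1,\ldots,Y_n$.

\begin{lemma}\label{rep}
For each $\delta>0$, $\Pr_{\bt}(\|\bar Y\|>\delta)\le C\e^{-cn}$. There is a bounded $\mathbb C^p$-valued function $F(y)=F_{\bt}(y)$, holomorphic in $(\bt,y)$ near $(\bt^0,0)$ and real for real arguments, with
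\[
F(0)=\bm0,\qquad F'(0)y=\bm\Gamma\,\nabla y(\bt),\qquad \bm\Gamma\bm K\bm\Gamma^\top=\bm I .
\]
Outside an event of probability at most $C\e^{-cn}$, the vector $W=\sqrt n\,F(\bar Y)$ satisfies
\begin{equation}\label{SW}
S=|W_1|^2,\qquad \tbt=\bt+h\bm B(\bt)W_2,\qquad
\bm B=\begin{bmatrix}\bm0\\ \bm K_{22}^{-1/2}\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
The function $l(x;\cdot)$ differs in norm from its Taylor polynomial of degree $k$ by at most $\varepsilon_kV(x)$, where $\varepsilon_k\to0$. Fix $k$ large. Bernstein's inequality, applied to $V$ and to the finitely many Taylor coefficients, gives the first claim.

We have $\nabla\Lambda_{\bt}(\bt)=\bm0$ and $\nabla^2\Lambda_{\bt}(\bt)=-\bm K(\bt)$. By the holomorphic implicit function theorem, for $\ell$ near $\Lambda_{\bt^0}$ the unrestricted and restricted likelihood equations have unique roots near $\bt^0$. These roots are holomorphic in $(\ell,\bt_1)$. By (C3) they equal $\hbt$ and $\tbt$ outside an event of probability $C\e^{-cn}$, and we use the same symbols for them.

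Put $\bm J=-\int_0^1\nabla^2\ell\{\tbt+u(\hbt-\tbt)\}\,\dd u$, and let $\bm J^{11}$ be the leading block of $\bm J^{-1}$. Then $\bm U(\tbt)=\bm J(\hbt-\tbt)$ and $\bm U_2(\tbt)=\bm0$, so $S=n\bm U_1(\tbt)^\top\bm J^{11}\bm U_1(\tbt)$. For $\ell=\Lambda_{\bt}+y$ define
\[
F(y)=\bigl((\bm J^{11})^{1/2}\bm U_1(\tbt),\ \bm K_{22}(\bt)^{1/2}(\tbt_2-\bt_2)\bigr).
\]
The principal square root is holomorphic near a positive definite matrix, and \eqref{SW} follows. With $\bm g=\nabla y(\bt)$, the linear part of $F$ is
\[
\bigl((\bm K^{11})^{1/2}(\bm g_1-\bm K_{12}\bm K_{22}^{-1}\bm g_2),\ \bm K_{22}^{-1/2}\bm g_2\bigr),
\]
which has covariance $\bm I$ when $\bm g$ has covariance $\bm K$.
\end{proof}

We treat high frequencies first. Splitting off a smooth component of the distribution is a standard device; see \cite{BC}. We combine it with a change of contour in a positive fraction of the observations.

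\begin{lemma}\label{high}
For every sufficiently small $\delta>0$ there is an event $\mathcal G\subset\{\|\bar Y\|\le\delta\}$, on an enlarged probability space, with $\Pr_{\bt}(\mathcal G^c)\le C\e^{-c_1n}$ for some $c_1>0$, such that $\varphi(t)=E(\e^{\ii t^\top W};\mathcal G)$ satisfies, for each $\varepsilon>0$,
\[
\int_{|t|\ge\varepsilon\sqrt n}|\varphi(t)|\,\dd t\le C\e^{-cn}.
\]
\end{lemma}
\begin{proof}
Put $y(s)=l(\iota(s);\cdot)-\Lambda_{\bt}$. The vectors $F'(0)\partial_ay(s_a)$ form a basis. By continuity there are $c_0,r>0$ such that the following holds for small $\delta$. For each real unit vector $e$ there are an index $a$ and a sign with
\begin{equation}\label{dir}
\pm\,{\rm Re}\{e^\top F'(y)\,\partial_ay(s)\}\ge c_0
\end{equation}
for all complex $y$ and $s$ with $\|y\|\le\delta$ and $|s-s_a|_\infty\le2r$.

Let $O_a$ be the real cube with centre $s_a$ and half-side $r$. By (C2), for some $\varepsilon_0>0$ an observation can be generated as follows. With probability $\varepsilon_0$ for each $a=1,\ldots,p$, it receives label $a$ and equals $\iota(s)$ with $s$ uniform on $O_a$. Otherwise it is drawn from a residual law.

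Let $m=\lfloor\eta n\rfloor$, where $0<\eta\le\varepsilon_0/2$ and $p\eta\sup\|y(s)\|\le\delta/4$, the supremum being over the complex $s$ above. Select the first $m$ observations with each label. Let $\mathcal G$ be the event that this is possible and that the unselected $Y_i$ have a sum of norm at most $\delta n/2$. On $\mathcal G$ we have $\|\bar Y\|<\delta$, even for complex values of the selected variables. If $\mathcal G$ fails, then some label occurs fewer than $m$ times or $\|\bar Y\|>\delta/4$. Both events have exponentially small probability.

Write $t=|t|e$ and choose $a$ and the sign by \eqref{dir}. Condition on everything except the coordinate corresponding to $\partial_a$ in each of the $m$ selected observations with label $a$. This conditioning determines whether $\mathcal G$ occurs. After centring and dividing by $r$, the remaining variables $\sigma_1,\ldots,\sigma_m$ are independent and uniform on $[-1,1]$.

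By Cauchy's theorem, each interval may be replaced by the arc $\sigma\pm\ii\lambda(1-\sigma^2)$, where $0\le\lambda\le1$. At $\lambda=0$ the vector $W$ is real. By \eqref{dir},
\[
\frac{\dd}{\dd\lambda}{\rm Im}(t^\top W)\ge c_0rh|t|\sum_{i=1}^m(1-\sigma_i^2).
\]
Hence $|\varphi(t)|\le\chi(h|t|)^m$, where
\[
\chi(\xi)=\inf_{0\le\lambda\le1}\frac12\int_{-1}^1(1+4\lambda^2\sigma^2)^{1/2}\,\e^{-c_0r\lambda\xi(1-\sigma^2)}\,\dd\sigma .
\]
The function $\chi$ is non-increasing. Small $\lambda$ shows that $\chi(\xi)<1$ for $\xi>0$, and $\lambda=1$ shows that $\chi(\xi)\le C/\xi$. For large $n$ the integral in the lemma is thus at most $Cn^{p/2}\chi(\varepsilon)^{m-p-1}$. For the finitely many other $n$, take $\mathcal G$ empty.
\end{proof}

For low frequencies we need moments of $Z=\sqrt n\,\bar Y$ of arbitrarily high order.

\begin{lemma}\label{mom}
For a bounded $m$-linear form $T$ on $\mathcal B$, $ET(Z,\ldots,Z)=\sum_{k=0}^mh^k\beta_k(T)$. The coefficients do not depend on $n$, vanish unless $m-k$ is even, and satisfy
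\[
|\beta_k(T)|\le\|T\|\,C^mm^{(m+k)/2}.
\]
They extend holomorphically to complex $\bt$ with the same bound.
\end{lemma}
\begin{proof}
Expand $Z=h\sum Y_i$ and group the terms by the partition of $\{1,\ldots,m\}$ formed by equal indices. Partitions with a singleton contribute zero. A partition into $b\le m/2$ blocks of sizes $m_1,\ldots,m_b$ contributes
\[
h^mn(n-1)\cdots(n-b+1)=h^{m-2b}\prod_{i<b}(1-ih^2)
\]
times an integral over $b$ observations. By \eqref{expmom}, this integral is holomorphic in $\bt$ and bounded by $\|T\|C^m\prod m_i!$.

The sum of $\prod m_i!$ over all partitions into $b$ blocks is $\binom{m-1}{b-1}m!/b!\le2^mm^{m-b}$. The coefficient of $h^{2u}$ in $\prod_{i<b}(1-ih^2)$ is at most $2^bm^u$ in modulus. The resulting power of $h$ is $k=m-2b+2u\le m$, and $m-b+u=(m+k)/2$. Summing over $b$ completes the proof.
\end{proof}

Write $F(y)=\sum_{k\ge1}F_k(y,\ldots,y)$, where $\|F_k\|\le C^k$ by Cauchy's inequality and polarisation. The part of $\{t^\top F(y)\}^a$ of degree $m\ge a$ is given by an $m$-linear form $T_{am}$ with $\|T_{am}\|\le|t|^aC^m$. On $\mathcal G$,
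\begin{equation}\label{series}
\e^{\ii t^\top W}=\sum_{m\ge0}\sum_{a\le m}\frac{\ii^a}{a!}h^{m-a}T_{am}(Z,\ldots,Z).
\end{equation}
Motivated by this, for complex $t$ and $\bt$ we define
\[
\varphi_j(t)=\sum_{a\ge0}\frac{\ii^a}{a!}\sum_{m=a}^{a+j}\beta_{a+j-m}(T_{am}),
\]
with $\beta_k(T_{am})=0$ for $k>m$. Lemma~\ref{mom}, together with $(a+j)^{a+j}\le2^{a+j}a^aj^j$ and $a!\ge(a/\e)^a$, gives
\begin{equation}\label{major}
\frac1{a!}\sum_{m=a}^{a+j}|\beta_{a+j-m}(T_{am})|\le\Bigl(\frac{C_1|t|}{\sqrt a}\Bigr)^a(C_1\sqrt j)^j,
\end{equation}
where the first factor is $1$ for $a=0$. By the Cauchy--Schwarz inequality, $\sum_a(x/\sqrt a)^a\le\sum_ax^a/\sqrt{a!}\le\sqrt2\,\e^{x^2}$. Thus $\varphi_j$ is entire in $t$, holomorphic in $\bt$, and bounded by $\sqrt2(C_1\sqrt j)^j\exp(C_1^2|t|^2)$.

\begin{lemma}\label{poly}
The function $\varphi_j$ is the Fourier transform of $H_j\phi_p$, where $H_0=1$ and $H_j(w;\bt)$ is a polynomial in $w$ of degree at most $3j$, with the parity of $j$, holomorphic in $\bt$. Its part of degree $3j$ is $\gamma(w)^j/j!$, where $\gamma$ is the cubic part of $H_1$. For $j\ge1$ and complex $w$ and $\bt$,
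\begin{equation}\label{Hbound}
|H_j(w;\bt)|\le(Cj)^{j/2}(1+|w|/\sqrt j)^{3j}.
\end{equation}
For $j\ge1$ and real $w$ and $t$,
\begin{equation}\label{gauss}
|H_j(w)|\phi_p(w)\le(Cj)^{j/2}\e^{-|w|^2/4},\qquad|\varphi_j(t)|\le(Cj)^{j/2}\e^{-|t|^2/4}.
\end{equation}
\end{lemma}
\begin{proof}
We use the following result of \cite{JM}; see also \citet[Theorem 2.1]{Hall}. If $Y$ is finite-dimensional, centred and has all moments, and $P_k$ is a homogeneous polynomial of degree $k$, then the $a$th cumulant of a finite sum $\sum_{k\ge1}h^{k-1}P_k(Z)$ is $O(h^{a-2})$.

By Lemma~\ref{mom} that cumulant is a polynomial in $h$, so the result says that certain coefficients vanish. These coefficients are continuous when $Y$ converges in every $L^k$. Conditional expectations on finite $\sigma$-fields approximate our $Y$ in this sense, and they are centred and finite-dimensional. So the result holds in $\mathcal B$.

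Let $\bt$ be real. The coefficients of the formal series $\sum_jh^j\varphi_j(t)$ are the formal moments of $\sum_kh^{k-1}F_k(Z,\ldots,Z)$, and only $F_1,\ldots,F_{j+1}$ enter at order $h^j$. By Lemma~\ref{mom}, the degrees in $t$ and in $h$ of each term have the same parity. Since $F_1(Z)$ has covariance $\bm I$,
\[
\sum_jh^j\varphi_j(t)=\exp\Bigl\{-\tfrac12t^\top t+\sum_{j\ge1}h^j\pi_j(\ii t)\Bigr\},
\]
where $\pi_j$ is a real polynomial of degree at most $j+2$, with the parity of $j$. Therefore
\[
\varphi_j(t)=\e^{-t^\top t/2}\sum_{|\alpha|\le3j}c_{j\alpha}(\ii t)^\alpha ,
\]
and the terms of degree $3j$ come only from $\pi_1^j/j!$. These identities extend to complex $\bt$ by analytic continuation.

Cauchy's inequality on the polydisc of radius $\sqrt j$ gives $|c_{j\alpha}|\le C^jj^{(j-|\alpha|)/2}$. Take $H_j=\sum_\alpha c_{j\alpha}{\rm He}_\alpha$, with ${\rm He}_\alpha$ the Hermite polynomials. In one variable ${\rm He}_k(w)=E(w+\ii\zeta)^k$ with $\zeta$ standard normal, so $|{\rm He}_k(w)|\le(|w|+\sqrt k)^k$. This proves \eqref{Hbound}. The bounds \eqref{gauss} follow from $(1+u)^{3j}\e^{-ju^2/4}\le\e^{9j}$ for $u\ge0$.
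\end{proof}

\begin{lemma}\label{TV}
For all $n,J\ge1$ and all Borel sets $E\subset\mathbb R^p$,
\[
\Bigl|{\Pr}_{\bt}(\mathcal G,\,W\in E)-\int_E\phi_p\sum_{j<J}h^jH_j\,\dd w\Bigr|\le(CJ/n)^{J/2}.
\]
\end{lemma}
\begin{proof}
Fix $\delta$ in Lemma~\ref{high} so that $F$ is holomorphic and bounded for $\|y\|<3\delta$. Let $L=\lfloor\tau n\rfloor$ with $n$ large, and let $t$ be real with $|t|\le\varepsilon\sqrt n$. We shall choose $\tau$ small and then $\varepsilon$ small. Let $\Sigma$ be the part of \eqref{series} with $m<L$, which is defined on the whole sample space. We make three estimates.

First, $\Sigma$ is the value at $u=1$ of a Taylor polynomial of $u\mapsto\exp\{\ii\sqrt n\,t^\top F(u\bar Y)\}$. On $\mathcal G$ this function is bounded by $\e^{C\varepsilon n}$ for $|u|\le2$. Hence
\[
|\varphi(t)-E(\Sigma;\mathcal G)|\le2^{1-L}\e^{C\varepsilon n}.
\]

Second, for $1\le m\le n$, Jensen's inequality gives $E\e^{cm\|\bar Y\|}\le(E\e^{c\|Y\|})^m$, so $E\|\bar Y\|^{2m}\le C^m$. Since $|\Sigma|\le\e^{\varepsilon n}\sum_{m<L}C^m\|\bar Y\|^m$, the Cauchy--Schwarz inequality gives
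\[
E(|\Sigma|;\mathcal G^c)\le C^{L}\e^{\varepsilon n-c_1n/2}.
\]

Third, by Lemma~\ref{mom} both $E\Sigma$ and $\sum_{j<L}h^j\varphi_j(t)$ are sums of terms $\ii^ah^j\beta_{a+j-m}(T_{am})/a!$. In both sums $j<2L$, and both contain every term with $a+j<L$. If $2C_1\sqrt{2\tau}\le1/2$, then \eqref{major} bounds their difference by
\[
2^{-L}\sum_{j<2L}(2C_1h\sqrt j)^j\sum_{a\ge0}\Bigl(\frac{2C_1|t|}{\sqrt a}\Bigr)^a\le C\,2^{-L}\e^{C\varepsilon^2n}.
\]

For small $\tau$ and then small $\varepsilon$, all three bounds are at most $C\e^{-cn}$. For $|t|\ge\varepsilon\sqrt n$ we use Lemma~\ref{high} and the bound $\sum_{j<L}h^j|\varphi_j(t)|\le2\e^{-|t|^2/4}$, which follows from \eqref{gauss} for small $\tau$. Thus
\[
\int\Bigl|\varphi-\sum_{j<L}h^j\varphi_j\Bigr|\,\dd t\le C\e^{-cn}.
\]
By Fourier inversion, the law of $W$ restricted to $\mathcal G$ has a density uniformly within $C\e^{-cn}$ of $\phi_p\sum_{j<L}h^jH_j$. That density vanishes outside a ball of radius $C\sqrt n$. With \eqref{gauss}, the $L^1$ distance is therefore also at most $C\e^{-cn}$.

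For $J\le L$ the error is at most $C\e^{-cn}+\sum_{J\le j<L}(Cj/n)^{j/2}$. Consecutive terms of the sum have ratio at most $(C\e\tau)^{1/2}\le1/2$, and $\e^{-cn}\le\{J/(2cn)\}^{J/2}$. This proves the lemma for $J\le L$. If $J>L$ or $n$ is bounded, then $J/n$ is bounded below. The error is then at most $2+\sum_{1\le j<J}(Cj/n)^{j/2}$, which has the required form after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Take $J=2N$ and sets $E$ defined by $|w_1|^2$, and use \eqref{SW}. The terms with odd $j$ vanish by parity. Let $R_{ki}$ be the standard normal expectation of the part of $H_{2k}$ that is homogeneous of degree $2i$ in $w_1$. In polar coordinates this part contributes $R_{ki}$ times the $\chi^2_{q+2i}$ law, while parts of odd degree in $w_1$ contribute nothing. We have $\sum_iR_{ki}=\varphi_{2k}(0)=0$. The error $(2CN/n)^N+C\e^{-cn}$ is at most $C^NN!/n^N$ for a larger $C$. Coefficients of an asymptotic expansion are unique, so the $H_j$ and $R_{ki}$ do not depend on the choice of $\bt^0$.
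\end{proof}

By Cauchy's inequality, each part of $H_{2k}$ homogeneous in $w_1$ satisfies \eqref{Hbound}. Hence $|R_{ki}|\le(Ck)^k$, also for complex $\bt$. From $G_z-G_{z+2}=2g_{z+2}$ and $g_{z+2}(x)=xg_z(x)/z$ we get
\begin{equation}\label{Pi}
Q_k(x)=xg_q(x)\Pi_k(x),\qquad
\Pi_k(x)=-2\sum_{i=1}^{3k}\frac{R_{ki}+\cdots+R_{k,3k}}{q(q+2)\cdots(q+2i-2)}\,x^{i-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}(c)]
Let $\xi=\gamma(\omega,\bm0)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^q$. By Lemma~\ref{poly},
\[
R_{k,3k}=q(q+2)\cdots(q+6k-2)\,E\xi^{2k}/(2k)! .
\]
So $A_3=24R_{13}\ne0$ means $E\xi^2>0$. The coefficient of $x^{3k}$ in $x\Pi_k$ is $-2E\xi^{2k}/(2k)!$, whose modulus is at least $2(E\xi^2)^k/(2k)!$. By Chebyshev's theorem, a monic polynomial of degree $3k$ has modulus at least $(k/4)^{3k}$ somewhere on $[k,2k]$. On that interval $g_q\ge c^k$. Hence $\sup|Q_k|\ge(ck)^k\ge c^kk!$.
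\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Take $\bt^0=\bt$. Choose $c_2>0$ so that both $\sup|\Delta_N|$ and the exceptional probability in (C3), as used in Lemma~\ref{rep}, are $O(\e^{-c_2n})$. Choose $\bt'$ near $\bt$ with $\bt_1'\ne\bt_1$ and $\Lambda_{\bt'}(\bt')-\Lambda_{\bt'}(\bt)<c_2/2$.

At $\ell=\Lambda_{\bt'}$ the local roots satisfy $(\hbt-\tbt)^\top\bm J(\hbt-\tbt)=2c'>0$. On a small ball about $\Lambda_{\bt'}$ this quantity exceeds $c'$, and $\ell(\bt')-\ell(\bt)\le c_2/2$. Under $\bt'$, $\ell$ lies in the ball with probability tending to one. Changing measure gives
\[
{\Pr}_{\bt}(S>c'n)\ge\{1-o(1)\}\e^{-c_2n/2}-O(\e^{-c_2n}).
\]
Dividing $\sup|\Delta_N|$ by this bound proves the corollary.
\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{T2}}

Let $\bar H_j(s,v;\bt)=EH_j(\sqrt s\,\omega,v;\bt)$, which is a polynomial in $s$ and $v\in\mathbb R^{p-q}$. If $p=q$, the variable $v$ is omitted. Lemma~\ref{TV} approximates the law of $(S,W_2)$ by the signed density
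\begin{equation}\label{joint}
g_q(s)\,\phi_{p-q}(v)\sum_{j<J}h^j\bar H_j(s,v;\bt).
\end{equation}
We seek a critical value $z=x(1+y)$, with $y=y(x,\bt,h)$, to be evaluated at $\tbt=\bt+h\bm B(\bt)W_2$. Define
\[
\Psi_N[y]=\sum_{k=1}^Nh^{2k}\Pi_k(x;\bt)
+\int_0^{y(x,\bt+h\bm Bv,h)}(1+\sigma)^{q/2-1}\e^{-x\sigma/2}\sum_{j=0}^{2N}h^j\bar H_j(x+x\sigma,v;\bt)\,\dd\sigma .
\]
To see its role, split the range $s\le z$ at $x$, substitute $s=x(1+\sigma)$ and use \eqref{Pi}. Formally, \eqref{joint} with $J=2N+1$ then gives this range the mass $G_q(x)+xg_q(x)E_v\Psi_N[y]$, where $v$ is standard normal.

\medskip\noindent\textbf{Step 1: the recursion.} Let $y=\sum_{j\ge1}h^jy_j(x,\bt)$ be a formal series. The coefficient of $h^j$ in $E_v\Psi_\infty[y]$ is $y_j$ plus an expression in $y_1,\ldots,y_{j-1}$ and their derivatives in $\bt$. Thus
\begin{equation}\label{formal}
E_v\Psi_\infty[y]=0
\end{equation}
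has a unique solution, with each $y_j$ polynomial in $x$ and analytic in $\bt$. The equation is invariant under $(h,v)\mapsto(-h,-v)$, so $y$ is even in $h$. Write $xy=\sum_kh^{2k}z_k$. Define the $b_k$ by requiring $s+\sum_kh^{2k}b_k(s;\bt)$ to be the formal inverse of $x\mapsto x+xy$. Then $b_k(0;\bt)=0$ and $b_1(s)=s\Pi_1(s)$.

Give $x$, $v$ and $h$ the weights $2$, $1$ and $-3$. All monomials in $\sum h^j\bar H_j$ and in $x\sum h^{2k}\Pi_k$ have weight at most zero, and $h\bm Bv$ has weight $-2$. By induction, all monomials in $xy$ have weight at most zero. Hence $z_k$ and $b_k$ have degree at most $3k$, and their coefficients of degree $3k$ are opposite.

\medskip\noindent\textbf{Step 2: bounds.} We iterate while giving up a little of the domain of analyticity at each stage, as in the averaging method of \cite{Nei}. Fix $N$, and regard $h$ as a complex variable. Suppose that the bounds of Appendix 1 hold for $|\bt-\bt^0|\le3\varrho$. For a small $\varepsilon\le1/8$, independent of $N$, put $h_0=\varepsilon N^{-3/2}$ and
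\[
\Omega_i=\{|x|<N,\ |h|<h_0,\ |\bt-\bt^0|<\varrho(3-i/(2N))\},\qquad0\le i\le2N .
\]
For $j\le2N$, the coefficient of $h^j$ in $\Psi_N[y]$ has degree at most $3j\le6N$ in $v$. Its mean is therefore unchanged if $E_v$ is replaced by the product Gauss--Hermite rule $E_v^*$ with $3N+1$ nodes in each coordinate. This rule has positive weights, and its nodes satisfy $|v|\le C\sqrt N$.

Set $y^{(0)}=0$ and $y^{(i+1)}=y^{(i)}-E_v^*\Psi_N[y^{(i)}]$. By Step 1, $y^{(i)}$ agrees with the formal solution through order $h^i$. We claim that it is holomorphic and bounded by $\varepsilon/N$ on $\Omega_i$. Assume this for $i$. On $\Omega_{i+1}$, for $|v|\le C\sqrt N$, we have three bounds.
\begin{enumerate}
\item For $k\le N$ and $m\le3k$ we have $N^m/m!\le\e^k(N/k)^{3k}$. With \eqref{Pi} and the bound $(Ck)^k$ on the $R$'s, this gives $|\Pi_k|\le(CN^3)^k/N$. So the first sum in $\Psi_N$ is at most $C\varepsilon^2/N$.
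\item By \eqref{Hbound}, $|\bar H_j(s,v)|\le(CN^{3/2})^j$ for $|s|\le2N$ and $1\le j\le2N$. So for $|\sigma|\le\varepsilon/N$ the integrand in $\Psi_N$ is within $C\varepsilon$ of one.
\item We have $|h\bm Bv|\le C\varepsilon/N\le\varrho/(4N)$. By Cauchy's inequality, shifting $\bt$ by $h\bm Bv$ changes $y^{(i)}$ by at most $C\varepsilon^2/N$.
\end{enumerate}
Together they give $|y^{(i)}-\Psi_N[y^{(i)}]|\le C\varepsilon^2/N\le\varepsilon/N$, which proves the claim.

Let $z=x(1+y^{(2N)})$. Then $|z-x|\le\varepsilon$ on $\Omega_{2N}$, so $|\partial z/\partial x-1|\le1/2$ for $|x|\le3N/4$. By Rouch\'e's theorem, $x\mapsto z$ has a holomorphic inverse $T(s,\bt,h)$ for $|s|<N/2$, and $|T-s|\le|s|/4$. Its Taylor polynomial of degree $2N$ in $h$ is $s+\sum_{k\le N}h^{2k}b_k$. Cauchy's inequality in $h$, with $N=k+\lceil2s\rceil$, gives
\begin{equation}\label{bbound}
|b_k(s;\bt)|\le s\{C(k+s)^3\}^k,\qquad s\ge0,\quad|\bt-\bt^0|<2\varrho .
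\end{equation}

\medskip\noindent\textbf{Step 3: an accurate critical value.} Apply Step 2 with $N$ replaced by $L=\lfloor\tau n^{1/3}\rfloor$, for large $n$. Then $\varkappa=n^{-1/2}/h_0\le\tau^{3/2}/\varepsilon$, which is small when $\tau$ is small. Let $0\le x<L$, and let $\bt$ be real with $|\bt-\bt^0|<\varrho$.

By the first two bounds of Step 2, $\Psi=\Psi_L[y^{(2L)}]$ is holomorphic and bounded by one for complex $|v|\le\sqrt L$ and $|h|<h_0$. For $j\le2L$, its Taylor coefficient $\psi_j(v)$ of order $h^j$ is a polynomial of degree at most $3j$, and $E_v\psi_j=0$ by \eqref{formal}. Cauchy's inequality and the maximum principle give, for real $|v|>\sqrt L$,
\[
|\psi_j(v)|\le h_0^{-j}(|v|/\sqrt L)^{3j}\le(C/h_0)^j\e^{|v|^2/4}.
\]
Hence, at $h=n^{-1/2}$,
\[
\bigl|E_v(\Psi;|v|\le\sqrt L)\bigr|\le C\varkappa^{2L}+\sum_{j\le2L}(C\varkappa)^jE_v(\e^{|v|^2/4};|v|>\sqrt L)\le C\e^{-cL}.
\]
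Now apply Lemma~\ref{TV} with $J=2L+1$, and split the range of $s$ as above for each $|v|\le\sqrt L$. By \eqref{gauss}, the absolute mass of \eqref{joint} on $|v|>\sqrt L$ is $O(\e^{-cL})$. Since $xg_q(x)$ is bounded,
\begin{equation}\label{crit}
{\Pr}_{\bt}\{S\le z(x,\tbt,h),\ |W_2|\le\sqrt L\}=G_q(x)+O(\e^{-cL})
\end{equation}
uniformly for $0\le x<L$.

For fixed $x>0$, the value $x+\sum_{k<L}n^{-k}z_k(x;\tbt)$ is within $C\varkappa^{2L}$ of $z(x,\tbt,h)$. It therefore lies between the values of $z$ at $x\pm2C\varkappa^{2L}$, and \eqref{crit} proves Corollary~\ref{C2}.

\medskip\noindent\textbf{Step 4: proof of \eqref{bart}.} It suffices to prove the bound $(CN^3/n)^N$. This is trivial if $N>L$ or $n$ is bounded, so let $N\le L$. The event $\mathcal A=\{0\le S<L/2,\ |W_2|\le\sqrt L\}$ has probability $1-O(\e^{-cL})$. On $\mathcal A$ put $S^\circ=T(S,\tbt,h)$. Since $z$ is increasing on $[0,3L/4]$, \eqref{crit} gives
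\begin{equation}\label{Scirc}
\sup_x|{\Pr}_{\bt}(\mathcal A,\,S^\circ\le x)-G_q(x)|\le C\e^{-cL}.
\end{equation}
For $k,s\le L$ and small $\tau$, consecutive terms $\{C(k+s)^3/n\}^k$ have ratio at most $1/2$. So by \eqref{bbound}, on $\mathcal A$,
\[
|S^\circ-S_N^*|\le S\,\eta(S),\qquad\eta(s)=2\{C(N+s)^3/n\}^N+C\varkappa^{2L},
\]
and $\eta(S)\le1/4$. Also $S\le4S^\circ/3$. If $x$ lies between $S^\circ$ and $S_N^*$, it follows that
\[
3x/4\le S^\circ\le3x/2,\qquad S\le2x,\qquad|S^\circ-x|\le2x\,\eta(2x).
\]
By \eqref{Scirc} this has probability at most $C\eta(2x)\e^{-x/4}+C\e^{-cL}$. Finally, $(N+2x)^{3N}\e^{-x/4}\le(CN)^{3N}$ and $\e^{-cL}\le(CN/L)^{3N}$. This proves \eqref{bart}.

\medskip\noindent\textbf{Step 5: the lower bound.} Fix $N$ and $x>0$. Outside an event of probability $o(n^{-N})$ we have $|W|\le\log n$, and then, uniformly,
\[
S_N^*=S_{N+1}^*-n^{-N}\{b_N(S_{N+1}^*;\bt)+o(1)\}.
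\]
Applying \eqref{bart} to $S^*_{N+1}$ gives
\begin{equation}\label{lim}
n^N\{{\Pr}_{\bt}(S_N^*\le x)-G_q(x)\}\to b_N(x;\bt)\,g_q(x).
\end{equation}
Put $u=hx^{3/2}$, and let $\zeta(u)=\sum_k\zeta_ku^{2k}$ be the part of $xy$ of weight zero. Let $\mu(u)=E\e^{u\xi}$, with $\xi$ as in the proof of Theorem~\ref{T1}(c). Multiply \eqref{formal} by $x$ and keep the terms of weight zero. Monomials containing $v$ lose weight on integration, so we obtain
\[
-2(\mu-1)+\mu\int_0^\zeta\e^{-\sigma/2}\,\dd\sigma=0,\qquad\text{that is,}\qquad\zeta=2\log\mu .
\]
If $A_3\ne0$, then $\mu$ is even, non-constant and entire of exponential type. By Hadamard's factorisation theorem it has a complex zero. So $\zeta$ has a finite radius of convergence, and $|\zeta_N|\ge c^N$ for infinitely many $N$. The coefficient of $x^{3N}$ in $b_N$ is $-\zeta_N$. For these $N$, Chebyshev's theorem on $[N,2N]$ gives $\sup_x|b_Ng_q|\ge(cN^3)^N$. With \eqref{lim}, the proof is complete. \qed

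\section*{Appendix 3}
\subsection*{The shrinkage argument and Theorem \ref{T1}(b)}

We follow the Bayesian route of \cite{GM} and \cite{VFL}. Since part (a) is already proved, it is needed only to identify the coefficients.

Let $\mathcal V$ be a small real ball about $\bt^0$, and let $\pi$ be a smooth function with compact support inside a smaller concentric ball $\mathcal V'$. We compute $\hbt$ and $S$ from the local roots of Lemma~\ref{rep}. Let $\mathcal E=\{\|\ell-\Lambda_{\bt^0}\|\le\delta,\ \hbt\in\mathcal V'\}$, with $\delta$ small. This event depends on the data alone, and its complement has exponentially small probability for $\bt$ in the support of $\pi$. On $\mathcal E$, $\ell$ is uniformly strictly concave on $\mathcal V$ and has bounded derivatives of each order.

Fix $\lambda<0$, and put $d=2\lambda/(1-2\lambda)$ and $g(s)=(1+d)^{-q/2}\e^{\lambda s}-1$. By Theorem~\ref{T1}(a),
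\begin{equation}\label{In}
n\int\pi(\bt)E_{\bt}\{g(S);\mathcal E\}\,\dd\bt\ \to\ \int\pi(\bt)\sum_iR_{1i}(\bt)(1+d)^i\,\dd\bt .
\end{equation}
By Fubini's theorem the left side equals $\int_{\mathcal V}E_{\bt}(nP;\mathcal E)\,\dd\bt$, where
\[
P=\int_{\mathcal V}\pi(\bm\vartheta)\,g\{S(\bm\vartheta_1)\}\,\e^{n\ell(\bm\vartheta)}\dd\bm\vartheta\Big/\int_{\mathcal V}\e^{n\ell(\bm\vartheta)}\dd\bm\vartheta
\]
and $S(\bm\vartheta_1)$ is the statistic for testing the value $\bm\vartheta_1$.

Laplace's method applies to $P$ uniformly on $\mathcal E$. For the moment, let the $\kappa$'s, $\bm K$, $\bm A$ and $\bm M$ be formed from the derivatives of $\ell$ at $\hbt$, and evaluate $\pi$ and its derivatives $\pi_j,\pi_{jr}$ there. Write $\bm\vartheta=\hbt+h(e+v)$, where $v$ lies in the nuisance subspace and $e$ is $\bm K$-orthogonal to it. Under the Gaussian approximation, $e\sim N(\bm0,\bm M)$ and $v\sim N(\bm0,\bm A)$ are independent. Below, a subscript $e$ or $v$ means contraction with that vector. Put
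\[
P_1=\pi_e+\tfrac12\pi\kappa_{ejr}a^{jr},\qquad
P_3=\tfrac16\kappa_{eee},\qquad
P_4=\tfrac1{24}\kappa_{eeee}+\tfrac18\kappa_{eej}a^{jr}\kappa_{eer}.
\]
Maximising $n\{\ell(\bm\vartheta)-\ell(\hbt)\}$ over $v$ gives $-\frac12e^\top\bm Ke+hP_3+h^2P_4+O(h^3)$. The gradient statistic is obtained from this profile function by applying $-e^\top\nabla_e$, so
\[
S=e^\top\bm Ke-3hP_3-4h^2P_4+O(h^3).
\]
Averaging $\pi(\bm\vartheta)$ times the non-Gaussian factor of the likelihood over $v$ gives
\[
\pi+h(P_1+\pi P_3)+h^2\bigl(P_0+P_2+\pi P_4+P_1P_3+\tfrac12\pi P_3^2\bigr)+O(h^3),
\]
where $P_0$ is free of $e$ and
\[
P_2=\tfrac12\pi_{ee}+E_v\bigl\{\tfrac12\pi_e\kappa_{evv}+\tfrac12\pi_v\kappa_{eev}
+\pi\bigl(\tfrac14\kappa_{eevv}+\tfrac18\kappa_{evv}^2+\tfrac1{12}\kappa_{eev}\kappa_{vvv}\bigr)\bigr\}.
\]
Inserting the factor $\exp(\lambda e^\top\bm Ke)$ multiplies the mean of a form of degree $2i$ in $e$ by $(1+d)^{q/2+i}$. Also $\lambda(1+d)=d/2$. The terms of orders $1$ and $h$ in $P$ vanish, and we obtain
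\[
nP=d\,E\bigl(P_2+\tfrac12P_1P_3\bigr)-d^2E\bigl(\pi P_4+\tfrac12P_1P_3+\tfrac38\pi P_3^2\bigr)+\tfrac18d^3\pi EP_3^2+o(1).
\]
By the law of large numbers and bounded convergence, the limit in \eqref{In} is the integral of this expression over $\bt$, with the $\kappa$'s now the expected derivatives.

We evaluate the Gaussian moments by pairing indices. In particular, with $s,u,v,w$ again ordinary indices on the right-hand sides,
\begin{align*}
E\kappa_{evv}^2&=\kappa_{jsu}\kappa_{rvw}m^{jr}(a^{su}a^{vw}+2a^{sv}a^{uw}),\\
E(\kappa_{eej}a^{jr}\kappa_{eer})&=\kappa_{jrv}\kappa_{suw}a^{vw}(m^{jr}m^{su}+2m^{js}m^{ru}).
\end{align*}
These are the two terms that differ from the earlier formulas. Integrating by parts to remove the derivatives from $\pi$ gives $12\int E(P_1P_3)=\int\pi A_0$, and the whole integral becomes $\int\pi\,(A_1d+A_2d^2+A_3d^3)/24$. Since $\pi$ and $d\in(-1,0)$ are arbitrary and the $R_{1i}$ are continuous, part (b) follows. \qed

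\end{document}
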